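\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\nrm}{\operatorname{nrm}}
\newcommand{\ub}{\bar u}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\cnt}[1]{\langle #1\rangle}

\title{A Sharp Precision Threshold for\\ Multi-Precision Quadratic Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-precision quadratic regularization method MPR2 of Monnet and Orban finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations, unless it first stops for lack of precision.
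We determine how much precision the task requires.
Let $L$ be the Lipschitz constant of the gradient, $\Delta$ the initial objective gap, $R$ a bound on the norm over the initial level set, and $u$ the smallest available unit roundoff.
We give a variant of MPR2 that runs entirely in floating-point arithmetic, in any dimension, and knows none of $L$, $\Delta$ and $R$.
If gradients can be evaluated to a small fixed relative accuracy, it reaches every tolerance above a threshold $\epsilon_*\approx LuR$, and the leading term of its iteration count is $O(L\Delta/(\epsilon^2-\epsilon_*^2))$.
We show that the threshold is optimal, including its constant, and that the growth of the cost near the threshold is optimal outside a narrow window.
Just below the threshold, every randomized method needs a number of evaluations exponential in the dimension, even if it computes exactly and some floating-point vector is a global minimizer.
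\end{abstract}

\section{Introduction}

Short floating-point (FP) formats save time, memory and energy, and an optimization method should therefore use as few digits as it can.
For smooth nonconvex minimization, this raises two questions.
Which tolerances on the gradient norm can be reached with a given mantissa length?
How many evaluations does it take to reach them?

Most complexity results for inexact methods allow errors in the objective and its derivatives, and treat the remaining arithmetic as exact.
Regularization and trust-region methods keep their $O(\epsilon^{-2})$ complexity when evaluations can be made as accurate as requested~\cite{BGMT19,GT20}.
When the errors cannot be reduced, convergence to a neighborhood is obtained in~\cite{BGMT23,BCS21,SN23}.
Errors in the objective alone need not limit the accuracy.
One may dispense with objective values~\cite{GJT22,MT26}, or use them only when they are informative, as Hamaguchi, Marumo and Takeda~\cite{HMT26} do with exact gradients.

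A second group of works takes the rounding of the iterates into account.
Stagnation of gradient descent under rounding, and conditions on a fixed step size that prevent it, are studied in~\cite{XMHK22,ZZAD20}.
Huang et al.~\cite{HSSMR21} view rounding as a projection onto a discrete set, and show that steps of size at most $1/L$ then do not increase the objective.
Xu et al.~\cite{XLMC26} obtain accuracy floors for stochastic methods on finite grids, and show that they are unavoidable by means of a quadratic centered in a grid cell.

The closest work is that of Monnet and Orban~\cite{MO23}.
Their method MPR2 adapts the regularization parameter and the FP formats together, and their analysis covers the rounding errors in all vector operations.
Their main result~\cite[Theorem~1]{MO23} is an $O(\epsilon^{-2})$ bound that holds if neither of two failure exits is taken.
It does not say when this is the case, and in their experiments an exit is taken on 35 problems out of 146.
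It also requires the dimension to be smaller than the inverse of the unit roundoff.

The purpose of this paper is to replace that conditional statement by a sharp one.
Let $L$, $\Delta$, $R$ and $u$ be as in the abstract.
Let $\kappa<1$ be a parameter that covers the relative gradient error and the relative rounding errors, and let $\omega$ measure the error in objective values.
We prove the following.
\begin{enumerate}
\item Algorithm~\ref{alg:main} returns an FP vector with $\|\nabla f(x)\|\le\epsilon$ for every
\[
\epsilon>\epsilon_*=\frac{1+\kappa}{(1-\kappa)^2}\,LuR,
\qquad\text{in}\qquad
O\!\left(\frac{L(\Delta+\omega)}{(1-\kappa)^2(\epsilon^2-\epsilon_*^2)}\right)
\]
iterations, up to an additive logarithm, when the initial regularization parameter is at most $4L$ (Theorem~\ref{th:main}).
It has no failure exit and no restriction on the dimension.
With correctly rounded evaluations in one format, $\epsilon_*=(1+O(u))LuR$.
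Theorem~\ref{th:unbounded} treats unbounded level sets.
\item No method has a dimension-independent bound for $\epsilon<(1-4u)LuR$.
On suitable problems in dimension $n$, order $e^{n/50}$ evaluations are needed although a global minimizer is representable (Theorem~\ref{th:below}).
\item Above the threshold, order $L\Delta/(\epsilon^2-(LuR)^2)$ evaluations are necessary, outside a window of relative width $O(\sqrt{\Delta/(LR^2)})$ (Theorem~\ref{th:above} and Corollary~\ref{cor:sharp}).
\end{enumerate}
It is elementary that suitable FP vectors exist when $\epsilon>LuR$.
One can run gradient descent in exact arithmetic with $L$ known, and round the result, at a cost of $O(L\Delta/(\epsilon-LuR)^2)$.
The content of the first item is that the same threshold is reached with FP iterates and unknown $L$, and that the cost grows only as the first power of $1/(\epsilon-\epsilon_*)$.
Both follow from one modification: each step is lengthened by the radius of the rounding error that it is about to incur.

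Section~\ref{sec:problem} states the problem and recalls MPR2.
Section~\ref{sec:fp} analyzes one lengthened step in finite precision.
Section~\ref{sec:algo} describes the algorithm and compares it with MPR2, and Section~\ref{sec:conclusion} concludes.
The upper bounds are proved in Appendix~\ref{sec:convergence} and the lower bounds in Appendix~\ref{sec:lower}.

\section{Problem Statement and Background}\label{sec:problem}

We wish to minimize a differentiable function $f:\R^n\to\R$.
A point $x$ is \emph{$\epsilon$-critical} if $\|\nabla f(x)\|\le\epsilon$, where the norm is Euclidean.

\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz with $L>0$, and $f\ge\flow$ on $\R^n$.
\end{assumption}

We write $\Delta=f(x_0)-\flow$, where $x_0$ is the initial point.
Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:taylor}
f(x+w)\le f(x)+\nabla f(x)^Tw+\tfrac12L\|w\|^2 .
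\end{equation}
As in~\cite{MO23}, an evaluation at $x$ may be requested in any available format that contains $x$.
It returns FP approximations and FP error bounds such that
\begin{equation}\label{eq:oracle}
|f(x)-\widehat f(x)|\le\omega_f(x),\qquad \|\nabla f(x)-\widehat g(x)\|\le\nu(x).
\end{equation}
The relative bound $\omega_g$ of~\cite{MO23} corresponds to $\nu=\omega_g\|\widehat g\|$.

MPR2 computes the step $s_k\approx-\widehat g(x_k)/\sigma_k$, where $\sigma_k$ is the regularization parameter, and the predicted decrease $\widehat{\Delta T}_k\approx\|\widehat g(x_k)\|^2/\sigma_k$.
It stops without a solution unless the available formats give
\begin{equation}\label{eq:exits}
\mu_k\le\kappa_\mu
\qquad\text{and}\qquad
\omega_f\le\eta_0\widehat{\Delta T}_k\quad\text{at the iterate and at the candidate}.
\end{equation}
Here $\kappa_\mu<1$ and $\eta_0<1/2$ are constants.
The error indicator $\mu_k$ is at least $\omega_g(x_k)+(n+1)u+u\|x_k\|/\|s_k\|$.
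Theorem~1 of~\cite{MO23} bounds the number of iterations of those runs in which~\eqref{eq:exits} can always be enforced.

\section{Finite Precision Preliminaries}\label{sec:fp}

\subsection{Formats and Conventions}

The available formats are
\[
\F_\pi=\{i\,2^j:\ i,j\in\mathbb Z,\ |i|<2^{p_\pi}\},\qquad \pi=1,\dots,P,\qquad p_1<\dots<p_P,
\]
with unit roundoffs $u_\pi=2^{-p_\pi}$.
The exponent is unrestricted, which expresses the assumption of~\cite{MO23} that there is no underflow or overflow.
We set $\F=\F_P$, $u=u_P$ and $\ub=u_1$.
We fix $\kappa_g,\kappa\in\F$ such that
\begin{equation}\label{eq:kappa}
\kappa_g\ge0,\qquad \kappa_g+15\ub\le\kappa<1,
\end{equation}
and we put $\lambda=\kappa-12\ub$.
Then $\ub\le1/16$ and $\kappa_g+3\ub\le\lambda<1$.

Rounding to nearest in $\F_\pi$ is denoted by $\fl_\pi$, and acts on vectors componentwise.
Each operation is rounded once, to its destination format~\cite{IEEE}.
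The relative error of $\fl_\pi$ is at most $u_\pi/(1+u_\pi)$, see~\cite{JR18}, so that
\[
\fl_\pi(t)=t(1+\delta),\qquad (1+u_\pi)^{-1}\le1+\delta\le1+u_\pi .
\]
The symbol $\cnt j$ stands for any number in $[(1+\ub)^{-j},(1+\ub)^j]$.
Products and quotients of $\cnt i$ and $\cnt j$ are of the form $\cnt{i+j}$.
Since $\ub\le1/16$,
\begin{equation}\label{eq:counters}
|\cnt2-1|\le3\ub,\qquad|\cnt7-1|\le9\ub .
\end{equation}

\subsection{Sums and Norms}

The product of two FP numbers can be split exactly into a sum of two FP numbers~\cite{Dek71}.
A sum of arbitrarily many FP numbers can be held exactly as an FP expansion, from which its sign, and hence its rounded value, can be determined~\cite{She97}.
Both constructions use FP operations only.
We apply them to the scalar sums and comparisons of the algorithm.
Vectors are always stored in a single ordinary format.

In particular, the norm of an FP vector $v$ is computed as
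\begin{equation}\label{eq:norm}
\nrm_\pi(v)=\fl_\pi\Big(\sqrt{\fl_\pi\big(\textstyle\sum_iv_i^2\big)}\Big)=\|v\|\cnt2 ,
\end{equation}
whatever the dimension.

\begin{lemma}\label{lem:gradient}
Let $(g,\nu)$ be a gradient evaluation at $x$ in format $\pi$, let $G=\nrm_\pi(g)$, and let $\epsilon>0$.
If
\begin{equation}\label{eq:stop}
(1+3\ub)G+\nu\le\epsilon,
\end{equation}
then $x$ is $\epsilon$-critical.
If~\eqref{eq:stop} fails and $\nu\le\kappa_gG$, then $g\neq0$ and, with $z=g/\|g\|$,
\begin{equation}\label{eq:G}
G>\frac{\epsilon}{1+\kappa},\qquad\|\nabla f(x)-Gz\|\le\lambda G .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:counters} and~\eqref{eq:norm}, $|\,\|g\|-G|\le3\ub G$.
Hence $\|\nabla f(x)\|\le(1+3\ub)G+\nu$, which proves the first claim.
In the second case, $\epsilon<(1+3\ub+\kappa_g)G\le(1+\kappa)G$, and
$\|\nabla f(x)-Gz\|\le\nu+|\,\|g\|-G|\le(\kappa_g+3\ub)G\le\lambda G$.
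\end{proof}

\subsection{The Padded Step}

In this subsection, $x$, $g$, $G$ and $z$ are as in the second case of Lemma~\ref{lem:gradient}, and $\sigma$ is a power of two.
Put $X=\nrm_\pi(x)$ and $d=G/\sigma$.
The step of MPR2 has length about $d$.
Storing the candidate in a format $\pi^c$, with unit roundoff $u^c$, may displace it by about $u^cX$.
We add these two lengths, and compute
\begin{equation}\label{eq:step}
\alpha=\fl_\pi\!\left(\frac{\fl_\pi(u^cX+d)}{\fl_\pi(G-\kappa G)}\right),\qquad
s=\fl_\pi(-\alpha g),\qquad
c=\fl_{\pi^c}(x+s).
\end{equation}
We call $s$ the \emph{padded step}.
Its nominal length, which appears only in the analysis, is
\begin{equation}\label{eq:ell}
\ell=\frac{u^cX+d}{1-\kappa}.
\end{equation}
The total rounding error is smaller than $\ell$ by a definite margin, however large $\sigma$ is.

\begin{lemma}\label{lem:error}
We have $c=x-\ell z+e$ with $\|e\|\le(1-\lambda)\ell-d$.
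In particular, $\|c-x\|\le2\ell$.
\end{lemma}

\begin{proof}
We have $\alpha=(\ell/G)\cnt3$ and $\|g\|=G\cnt2$, so that $s_i=-\ell z_i\cnt6$.
The last rounding gives
\[
c_i=(x_i+s_i)(1+\delta_i)=x_i+\delta_ix_i-\ell z_i\cnt7,\qquad|\delta_i|\le u^c .
\]
We use~\eqref{eq:counters}, then $\|x\|\le(1+3\ub)X$ and $u^cX\le\ell$, and finally~\eqref{eq:ell}:
\[
\|e\|\le u^c\|x\|+9\ub\ell\le u^cX+12\ub\ell=(1-\kappa+12\ub)\ell-d=(1-\lambda)\ell-d.\qedhere
\]
\end{proof}

The error $e$ may be almost as long as the step.
Bounding its effect on the linear and quadratic terms of~\eqref{eq:taylor} separately would lose a constant factor in the threshold.
We treat the two terms together by completing the square, as in the analysis of projected gradient methods (compare~\cite[Appendix~D]{HSSMR21}).

\begin{lemma}\label{lem:decrease}
If $L\ell\le(1-\lambda)G$, then $f(c)\le f(x)-G^2/(2\sigma)$.
\end{lemma}

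\begin{proof}
Let $w=c-x$ and $t=\|w\|$.
Since $e=w+\ell z$, we have $2\ell z^Tw=\|e\|^2-t^2-\ell^2$.
By~\eqref{eq:G} and $2\ell t\le t^2+\ell^2$,
\[
\frac{2\ell}{G}\,\nabla f(x)^Tw\le2\ell z^Tw+2\lambda\ell t\le\|e\|^2-(1-\lambda)(t^2+\ell^2).
\]
Lemma~\ref{lem:error} gives $\|e\|\le\ell$, and therefore $\|e\|^2\le\ell\|e\|\le(1-\lambda)\ell^2-d\ell$.
With~\eqref{eq:taylor},
\[
f(c)-f(x)\le-\frac{Gd}{2}-\frac12\left(\frac{(1-\lambda)G}{\ell}-L\right)t^2\le-\frac{G^2}{2\sigma}.\qedhere
\]
\end{proof}

\section{Multi-Precision Algorithm}\label{sec:algo}

\subsection{Algorithm Description}

Algorithm~\ref{alg:main} combines the padded step with a search for a sufficiently large $\sigma$.

\begin{algorithm}[ht]
\caption{Multi-precision quadratic regularization with padded steps}\label{alg:main}
\begin{algorithmic}
\State \textbf{Step 0: Initialization.}
Choose $x_0\in\F^n$, a positive $\epsilon\in\F$, a power of two $\sigma_0$, and $\kappa_g,\kappa$ as in~\eqref{eq:kappa}.
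Set $U=\widehat f(x_0)+\omega_f(x_0)$, $D_0=S_0=0$ and $k=0$.
\smallskip
\State \textbf{Step 1: Gradient and termination.}
Go through the formats $\pi$ that contain $x_k$, in increasing order.
In each, evaluate $(g_k,\nu_k)$ at $x_k$ and set $G_k=\nrm_\pi(g_k)$.
If $(1+3\ub)G_k+\nu_k\le\epsilon$, return $x_k$.
Otherwise, if $\nu_k\le\kappa_gG_k$, keep this $\pi$ and go to Step~2.
If no format passes either test, go to Step~5.
\smallskip
\State \textbf{Step 2: Padded step.}
Set $X_k=\nrm_\pi(x_k)$ and $d_k=G_k/\sigma_k$.
Let $\pi^c_k$ be the first format whose unit roundoff $u^c_k$ satisfies $u^c_kX_k\le d_k$.
If there is none, let $\pi_k^c=P$ and $u_k^c=u$.
Compute $c_k$ by~\eqref{eq:step}.
\smallskip
\State \textbf{Step 3: Objective test.}
Set $D_k^+=D_k+G_k^2/(2\sigma_k)$.
If $D_k^+<2S_k$, set $S_{k+1}=S_k$ and go to Step~4.
Otherwise, evaluate the objective at $c_k$. If
\begin{equation}\label{eq:test}
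\widehat f(c_k)-\omega_f(c_k)\le U-D_k^+,
\end{equation}
set $S_{k+1}=D_k^+$ and go to Step~4. If not, go to Step~5.
\smallskip
\State \textbf{Step 4: Acceptance.}
Set $x_{k+1}=c_k$, $\sigma_{k+1}=\sigma_k$ and $D_{k+1}=D_k^+$.
Increase $k$ by one and go to Step~1.
\smallskip
\State \textbf{Step 5: Restart.}
Set $x_{k+1}=x_0$, $\sigma_{k+1}=2\sigma_k$ and $D_{k+1}=S_{k+1}=0$.
Increase $k$ by one and go to Step~1.
\end{algorithmic}
\end{algorithm}

Steps~1 and~2 select the coarsest adequate formats for the gradient and for the candidate.
As $\sigma_k$ grows, the step length tends to about $u\|x_k\|$ instead of zero.
Doubling $\sigma_k$ halves the \emph{excess} of the step over the rounding radius.
Close to the threshold, the useful step lengths form a narrow interval, from about $u\|x_k\|$ to about $G_k/L$.
Halving the whole step could jump over this interval, whereas halving the excess cannot.

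At Step~3, $D_k^+$ is the decrease predicted since the last restart, and $S_k$ is its value at the last objective evaluation.
Testing several steps at once and returning to a saved point is in the spirit of the watchdog technique~\cite{CPLP82}, and doubling with restarts from $x_0$ is standard (see, for example,~\cite{MT26}).
We claim no novelty for this part, which serves to keep errors in the objective from masking the threshold.

The evaluations must satisfy the following two conditions.

\begin{assumption}\label{as:f}
There is $\omega\ge0$ such that every objective evaluation made by the algorithm satisfies
$\omega_f(x)\le\omega+\frac12(f(x)-\flow)$.
\end{assumption}

\begin{assumption}\label{as:g}
At every $x\in\F^n$ with $f(x)\le U$, the gradient evaluation in the finest format satisfies
$\nu(x)\le\kappa_g\max\{\nrm_P(\widehat g(x)),\,\epsilon/2\}$.
\end{assumption}

The constant $\omega$ need not be small or known.
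For example, $\omega_f\le\theta|f|$ with $\theta\le1/2$ gives $\omega=\theta|\flow|$.
Assumption~\ref{as:g} allows a relative error $\kappa_g$ or an absolute error $\kappa_g\epsilon/2$.
It is a property of the evaluation routine, and does not refer to the course of the iterations.

\subsection{Note on the Comparison with MPR2}

MPR2 cannot take a step when $(n+1)u\ge1$, by~\eqref{eq:exits}.
Condition~\eqref{eq:kappa} does not involve $n$.
If half precision is the coarsest format and $\kappa_g=2^{-10}$, we may take $\kappa=17\cdot2^{-11}$, and then $\epsilon_*\le1.03\,LuR$ in every dimension.

The attainable accuracies already differ in dimension one.
Take a single format, $f(x)=1+\frac12(x-1)^2$, and correctly rounded evaluations with $\omega_f=u|\widehat f|$.
Let $\sigma_0=1$ and $x_0=1+t$, where $t$ is the power of two in $(\sqrt u/2,\sqrt u]$.
Then $\widehat{\Delta T}_0=t^2\le u\le\omega_f(x_0)$.
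For every $\epsilon<t$, MPR2 therefore fails at its first iteration, with a gradient larger than $\sqrt u/2$.
For Algorithm~\ref{alg:main}, we have $U=1+u$, $L=1$ and $R=1+\sqrt{2u}$.
With $\kappa=O(u)$, Theorem~\ref{th:main} guarantees every tolerance above $(1+O(\sqrt u))\,u$.

\section{Conclusion}\label{sec:conclusion}

A mantissa of essentially $\log_2(LR/\epsilon)$ bits is necessary and sufficient to find an $\epsilon$-critical FP vector at a cost independent of the dimension.
With padded steps, quadratic regularization behaves as it would in exact arithmetic with $L$ replaced by a constant multiple of $L/(1-\epsilon_*/\epsilon)$.
The lower bounds show that this loss comes from the format itself.

The results concern worst-case evaluation counts, and we report no experiments.
Exact scalar sums cost more than ordinary ones.
A practical code would also let $\sigma_k$ decrease, keep some progress at a restart, and guard against overflow.
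The order of the complexity inside the window excluded in Corollary~\ref{cor:sharp}(iii) is left open.

\appendix

\section{Convergence Analysis}\label{sec:convergence}

Assumptions~\ref{as:smooth}--\ref{as:g} hold throughout this appendix.
Define
\begin{equation}\label{eq:B}
B=U-\flow+2\omega .
\end{equation}
Since $f(x_0)\le U\le f(x_0)+2\omega_f(x_0)$, Assumption~\ref{as:f} gives $0\le B\le2\Delta+4\omega$.
Given $R\ge0$, define $\epsilon_*$ and, when $\epsilon>\epsilon_*$, also $\bar\sigma$ and $\sigma_{\max}$ by
\begin{equation}\label{eq:constants}
\epsilon_*=\frac{1+\kappa}{(1-\kappa)^2}LuR,\qquad
\bar\sigma=\frac{2L}{(1-\kappa)^2}\,\frac{\epsilon}{\epsilon-\epsilon_*},\qquad
\sigma_{\max}=\max\{\sigma_0,2\bar\sigma\}.
\end{equation}
A \emph{cycle} is a maximal sequence of iterations with the same value of $\sigma_k$.
Every cycle starts at $x_0$ with $D_k=S_k=0$.
We write $\ell_k$ for the length~\eqref{eq:ell} at iteration $k$.

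\begin{lemma}\label{lem:good}
Let $\epsilon>\epsilon_*$.
Suppose that $\sigma_k\ge\bar\sigma$, $\|x_k\|\le R$ and $f(x_k)\le U-D_k$.
Then iteration $k$ either returns $x_k$, or ends at Step~4 with $f(x_{k+1})\le U-D_{k+1}$.
\end{lemma}

\begin{proof}
Assumption~\ref{as:g} applies at $x_k$, because $D_k\ge0$.
If Step~1 reaches the finest format and $\nu_k>\kappa_gG_k$ there, then $G_k<\epsilon/2$ and $\nu_k\le\kappa_g\epsilon/2$, so that~\eqref{eq:stop} holds.
Thus Step~1 either returns $x_k$ or leads to Step~2.

Consider the second case.
Either $u_k^cX_k\le d_k$ or $u_k^c=u$.
Also $X_k\le(1+3\ub)R$.
Hence
\begin{equation}\label{eq:ellbound}
(1-\kappa)\ell_k\le uX_k+2d_k\le(1+3\ub)(uR+2d_k).
\end{equation}
From $G_k>\epsilon/(1+\kappa)$, $\sigma_k\ge\bar\sigma$ and~\eqref{eq:constants}, we obtain
\[
LuR\le(1-\kappa)^2G_k\,\frac{\epsilon_*}{\epsilon},\qquad
2Ld_k\le(1-\kappa)^2G_k\left(1-\frac{\epsilon_*}{\epsilon}\right).
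\]
Adding these inequalities and using~\eqref{eq:ellbound} gives
$L\ell_k\le(1+3\ub)(1-\kappa)G_k\le(1-\lambda)G_k$.
By Lemma~\ref{lem:decrease}, $f(c_k)\le U-D_k^+$.
Since $\widehat f(c_k)-\omega_f(c_k)\le f(c_k)$, test~\eqref{eq:test} is passed if it is made.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $M(\sigma)=4(1+\kappa)^2\sigma B/\epsilon^2$.
A cycle with any parameter $\sigma$ has at most $1+M(\sigma)$ iterations and at most $1+\log_2(1+M(\sigma))$ objective evaluations.
\end{lemma}

\begin{proof}
By~\eqref{eq:oracle} and Assumption~\ref{as:f},
\[
\widehat f(c_k)-\omega_f(c_k)\ge f(c_k)-2\omega_f(c_k)\ge\flow-2\omega .
\]
A passed test therefore has $D_k^+\le B$, and so $S_k\le B$ for all $k$.
It follows that $D_k^+\le2B$ at every iteration that ends at Step~4.
By~\eqref{eq:G}, each such iteration increases $D_k$ by more than $\tau=\epsilon^2/(2(1+\kappa)^2\sigma)$.
There are thus at most $2B/\tau=M(\sigma)$ of them, and any other iteration ends the cycle.

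The value of $D_k^+$ exceeds $\tau$ at the first passed test, and at least doubles from one passed test to the next.
If $j\ge1$ tests are passed, then $2^{j-1}\tau\le B$, that is, $2^j\le M(\sigma)$.
At most one test fails.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:g} hold.
Suppose that $\|x\|\le R$ for all $x\in\F^n$ with $f(x)\le U$, and that $\epsilon>\epsilon_*$.
Then Algorithm~\ref{alg:main} returns an $\epsilon$-critical point of $\F^n$ after at most
\[
K=J+\frac{8(1+\kappa)^2\sigma_{\max}B}{\epsilon^2}
\quad\text{iterations, where}\quad
J=1+\log_2\frac{\sigma_{\max}}{\sigma_0}.
\]
It makes at most $PK$ gradient evaluations and at most $1+J(1+\log_2K)$ objective evaluations.
If $\sigma_0\le4L$, then
\begin{equation}\label{eq:main}
K\le J+64\left(\frac{1+\kappa}{1-\kappa}\right)^2\frac{L(\Delta+2\omega)}{\epsilon(\epsilon-\epsilon_*)}
\le J+128\left(\frac{1+\kappa}{1-\kappa}\right)^2\frac{L(\Delta+2\omega)}{\epsilon^2-\epsilon_*^2}.
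\end{equation}
\end{theorem}

\begin{proof}
All cycles are finite by Lemma~\ref{lem:cycle}.
Suppose that a cycle with $\sigma\ge\bar\sigma$ is reached, and consider the first one.
Its parameter is at most $\sigma_{\max}$.
The inequality $f(x_k)\le U-D_k$ holds at its first iteration, and it implies $\|x_k\|\le R$.
By Lemma~\ref{lem:good} and induction, it holds throughout the cycle, and Step~5 is never reached.
The algorithm therefore returns a point in this cycle or in an earlier one.
That point is $\epsilon$-critical by Lemma~\ref{lem:gradient}.

The parameters of successive cycles double and do not exceed $\sigma_{\max}$.
There are thus at most $J$ cycles, and their parameters sum to at most $2\sigma_{\max}$.
Summing the bounds of Lemma~\ref{lem:cycle}, and using $1+M(\sigma_{\max})\le K$, gives the stated counts.
If $\sigma_0\le4L$, then $\sigma_{\max}=2\bar\sigma$.
In that case~\eqref{eq:main} follows from $B\le2(\Delta+2\omega)$ and $\epsilon+\epsilon_*\le2\epsilon$.
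\end{proof}

Monnet and Orban do not assume that a level set is bounded.
The next result removes that hypothesis.

\begin{theorem}\label{th:unbounded}
Let Assumptions~\ref{as:smooth}--\ref{as:g} hold with $\kappa\le1/8$ and $\sigma_0\le4L$.
If
\begin{equation}\label{eq:unbounded}
\epsilon\ge3Lu\|x_0\|+10\sqrt{uLB},
\end{equation}
then Algorithm~\ref{alg:main} returns an $\epsilon$-critical point of $\F^n$ after at most
$5+\log_2(L/\sigma_0)+106\,LB/\epsilon^2$ iterations.
\end{theorem}

\begin{proof}
Put $\chi=24(1+\kappa)/((1-\kappa)\epsilon)$ and $R=\|x_0\|+\chi B$.
Since $\kappa\le1/8$, \eqref{eq:unbounded} gives
\[
2\epsilon_*=\frac{2(1+\kappa)}{(1-\kappa)^2}Lu\|x_0\|+\frac{48(1+\kappa)^2}{(1-\kappa)^3}\frac{uLB}{\epsilon}
\le3Lu\|x_0\|+\frac{100\,uLB}{\epsilon}\le\epsilon .
\]
Hence $\sigma_{\max}\le8L/(1-\kappa)^2$.
We show by induction that, in the first cycle with $\sigma\ge\bar\sigma$,
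\[
f(x_k)\le U-D_k\qquad\text{and}\qquad\|x_k-x_0\|\le\chi D_k .
\]
Both hold at the start of the cycle.
If they hold at $k$, then $D_k\le U-\flow\le B$, so $\|x_k\|\le R$ and Lemma~\ref{lem:good} applies.
Unless $x_k$ is returned, this gives the first inequality at $k+1$.
Moreover,
\[
d_k\ge\frac{\epsilon}{(1+\kappa)\sigma_{\max}}\ge\frac{(1-\kappa)^2\epsilon_*}{4(1+\kappa)L}=\frac{uR}{4},
\]
so that $u_k^cX_k\le\max\{d_k,(1+3\ub)uR\}\le5d_k$.
By Lemma~\ref{lem:error} and~\eqref{eq:G},
\[
\|x_{k+1}-x_k\|\le2\ell_k\le\frac{12d_k}{1-\kappa}
=\frac{24(D_{k+1}-D_k)}{(1-\kappa)G_k}\le\chi(D_{k+1}-D_k),
\]
which gives the second inequality.
Step~5 is therefore not reached in this cycle, and the count $K$ of Theorem~\ref{th:main} applies.
It remains to note that $\sigma_{\max}\le16L$ and $64(9/7)^2\le106$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this appendix, a \emph{method} may be randomized, may compute exactly, may know $L$, $\Delta$ and $R$, and may evaluate $(f,\nabla f)$ exactly at any points of $\R^n$.
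Only its output has to lie in $\F^n$.
It \emph{succeeds} if this output is $\epsilon$-critical.

Let $a$ be a power of two and $q\ge1$ an integer. Define
\begin{equation}\label{eq:cell}
w_0=(a,\dots,a)\in\F^q,\qquad m=(1+u)w_0,\qquad r=u\|w_0\|,\qquad V=\{\pm q^{-1/2}\}^q .
\end{equation}
The two elements of $\F$ nearest to $(1+u)a$ are $a$ and $(1+2u)a$.
Therefore
\begin{equation}\label{eq:hole}
\|w-m\|\ge r\quad\text{for all }w\in\F^q,
\qquad
m+rv\in\F^q\quad\text{for all }v\in V .
\end{equation}
Let $H(y)=\frac12\|y\|^2$ for $\|y\|\le1$, and $H(y)=\|y\|-\frac12$ otherwise.
We write $t_+=\max\{t,0\}$.

By~\eqref{eq:hole}, the function $Lr^2H((x-m)/r)$ has gradient norm $Lr$ on all of $\F^q$.
This shows that both terms in~\eqref{eq:unbounded} are needed, up to constants, when $\omega=O(\Delta)$.
For the first, take $x_0=w_0$.
For the second, take $q=1$, $x_0=0$, and the largest power of two $a$ with $2Lua^2\le\Delta$.
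The initial gap is then at most $Lrm\le\Delta$, and $Lr>\sqrt{uL\Delta/8}$.

\subsection{Below the Threshold}

In these examples there is no $\epsilon$-critical FP vector at all for $\epsilon<Lr$.
We now show that the threshold persists when a minimizer is representable.
We hide the minimizer in a random direction, as is customary in oracle lower bounds~\cite{NY83}.
The conjugation argument that preserves the Lipschitz constant comes from smooth interpolation~\cite{THG17}.

\begin{lemma}\label{lem:hidden}
Consider either of the following cases:
\begin{enumerate}
\item[(a)] $\beta=1/5$ and $\psi=H$;
\item[(b)] $\beta\in(0,1)$ and $\psi(y)=\frac12(\|y\|-\beta)_+^2$.
\end{enumerate}
For every unit vector $v$, there is a function $\psi_v$ with $1$-Lipschitz gradient such that
\begin{equation}\label{eq:psi}
\psi_v(v)=0,\qquad(\|y\|-\tfrac32)_+\le\psi_v(y)\le\tfrac12\|y\|^2\quad\text{for all }y,
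\end{equation}
and such that $\psi_v$ and $\psi$ have the same value and gradient at every $y$ with $v^Ty\le\beta\|y\|$.
In case~(b), $\psi_v$ is convex.
\end{lemma}

\begin{proof}
(a) Let $\Phi(y)=H(y)+\frac12\|y\|^2$ and $\Phi_v(y)=\frac12\|y-v\|^2+\frac12\|y\|^2$.
Their convex conjugates are
\[
\Phi^*(\xi)=\tfrac14\|\xi\|^2+\tfrac14(\|\xi\|-2)_+^2,\qquad
\Phi_v^*(\xi)=\tfrac14\|\xi\|^2+\tfrac12v^T\xi-\tfrac14 .
\]
Define $\Psi=(\max\{\Phi^*,\Phi_v^*\})^*$ and $\psi_v=\Psi-\frac12\|\cdot\|^2$.
The maximum is $\frac12$-strongly convex, so $\Psi$ is convex with $2$-Lipschitz gradient.
For $h=y-y'$ and $b=\nabla\Psi(y)-\nabla\Psi(y')$, cocoercivity gives $\|b\|^2\le2b^Th$, that is, $\|b-h\|\le\|h\|$.
Thus $\nabla\psi_v$ is $1$-Lipschitz.

Conjugation reverses inequalities, so $\Psi\le\min\{\Phi,\Phi_v\}$.
Hence $\psi_v\le H\le\frac12\|\cdot\|^2$ and $\psi_v(v)\le0$.
The convex function $Q(y)=\frac12\|y\|^2+(\|y\|-\frac32)_+$ lies below $\Phi$ and $\Phi_v$, because $\frac12t^2\ge t-\frac12$ for all $t$.
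Hence $Q^*\ge\max\{\Phi^*,\Phi_v^*\}$ and $Q\le\Psi$.
This proves~\eqref{eq:psi}.

Now let $v^Ty\le\|y\|/5$ and $\xi=\nabla\Phi(y)$.
Since $\xi$ is a nonnegative multiple of $y$, we have, with $t=(\|\xi\|-2)_+$,
\[
2v^T\xi\le\tfrac25\|\xi\|\le\tfrac45+\tfrac25t\le1+t^2 .
\]
This says that $\Phi_v^*(\xi)\le\Phi^*(\xi)$.
Therefore $\Psi(y)\ge\xi^Ty-\Phi^*(\xi)=\Phi(y)$.
The nonnegative differentiable function $H-\psi_v$ thus vanishes at $y$, and so does its gradient.

(b) Let $\mathcal K$ be the convex hull of $v$ and the ball $\{\|y\|\le\beta\}$, and let $\psi_v=\frac12\operatorname{dist}(\cdot,\mathcal K)^2$.
This function is convex with $1$-Lipschitz gradient.
It satisfies~\eqref{eq:psi}, because $\mathcal K$ contains $0$ and $v$ and lies in the unit ball.
If $v^Ty\le\beta\|y\|$, then $w^Ty\le\beta\|y\|$ for all $w\in\mathcal K$.
The projections of $y$ onto $\mathcal K$ and onto the ball of radius $\beta$ then coincide, and they determine the values and gradients of $\psi_v$ and $\psi$ at $y$.
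\end{proof}

\begin{theorem}\label{th:below}
Let $n=q$ and $x_0=w_0$ be as in~\eqref{eq:cell}, and consider a method that makes at most $N$ evaluations.
In each of the statements below, $f$ has an $L$-Lipschitz gradient, attains $\min f=0$ at a point of $\F^n$, and satisfies
\[
f(x_0)\le\tfrac12Lu^2\|x_0\|^2,\qquad
\|x\|\le(1+4u)\|x_0\|\quad\text{whenever }f(x)\le2f(x_0).
\]
\begin{enumerate}
\item[(a)] If $\epsilon<Lu\|x_0\|$, there is such an $f$ on which the method succeeds with probability at most $(N+1)e^{-n/50}$.
\item[(b)] If $\epsilon<(1-\beta)Lu\|x_0\|$ with $\beta\in(0,1)$, there is such an $f$ that is convex and on which the method succeeds with probability at most $(N+1)e^{-\beta^2n/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the corresponding case of Lemma~\ref{lem:hidden}.
Write $y=(x-m)/r$, and set $f_v(x)=Lr^2\psi_v(y)$ for $v\in V$.
The gradient of $f_v$ is $L$-Lipschitz, $f_v\ge0$, and $f_v$ vanishes at $m+rv\in\F^n$.
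Since $\|x_0-m\|=r$, we have $f_v(x_0)\le\frac12Lr^2$.
If $f_v(x)\le Lr^2$, then $\|y\|\le5/2$ by~\eqref{eq:psi}, and so $\|x\|\le\|m\|+\frac52r\le(1+4u)\|x_0\|$.

Fix the random seed of the method, and run it on the reference function $Lr^2\psi(y)$, for at most $N$ evaluations.
Its evaluation points and its output give at most $N+1$ vectors $y$, none of which depends on $v$.
Draw $v$ uniformly from $V$.
By Hoeffding's inequality, each of these vectors satisfies $v^Ty>\beta\|y\|$ with probability at most $e^{-\beta^2n/2}$.

Suppose that none does.
By Lemma~\ref{lem:hidden} and induction on the evaluations, the run on $f_v$ is the same as the reference run, and the gradient of $f_v$ at the output is $Lr\nabla\psi(y)$.
The output has $\|y\|\ge1$ by~\eqref{eq:hole}.
Its gradient norm is therefore $Lr$ in case~(a) and at least $(1-\beta)Lr$ in case~(b), so the method fails.
Averaged over the seed and $v$, the probability of success is at most $(N+1)e^{-\beta^2n/2}$.
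The same bound then holds for some fixed $v$.
\end{proof}

\subsection{Above the Threshold}

We use the hard functions of Carmon, Duchi, Hinder and Sidford~\cite[Sections~4 and~5]{CDHS20}.

\begin{lemma}[\cite{CDHS20}]\label{lem:cdhs}
There is an absolute constant $L_0\ge1$ with the following property.
For every integer $T\ge1$, there are a dimension $q'$ and a random function $\varphi$ on $\R^{q'}$, obtained by rotating a fixed function, such that $\nabla\varphi$ is $L_0$-Lipschitz and
\begin{equation}\label{eq:growth}
\varphi(y)\ge\varphi(0)-12T+\tfrac1{10}\|y\|^2\quad\text{for all }y .
\end{equation}
For any randomized algorithm, with probability at least $1/2$, its first $T$ evaluation points all satisfy $\|\nabla\varphi\|>1/2$.
\end{lemma}

Inequality~\eqref{eq:growth} is read off their construction.
Their function has the form $\varphi(y)=\bar f_T(W^T\rho(y))+\frac1{10}\|y\|^2$, where $W$ is a random matrix with orthonormal columns, $\rho$ is a radial map with $\rho(0)=0$, and $\bar f_T(0)-\inf\bar f_T\le12T$.

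We add to $\varphi$, in separate variables, a quadratic centered in a grid cell, like the one in~\cite{XLMC26}.
At FP vectors, the quadratic uses up a fixed part of the squared tolerance.

\begin{theorem}\label{th:above}
Let $C_1=96L_0$, let $w_0$ and $r$ be as in~\eqref{eq:cell}, and let $\epsilon>Lr$ and $\Delta\ge Lr^2$.
Suppose that a method makes fewer than
\[
T=\left\lfloor\frac{L\Delta}{C_1(\epsilon^2-L^2r^2)}\right\rfloor
\]
evaluations.
Then it fails with probability at least $1/2$ on some problem with initial point $x_0=(w_0,0)$, an $L$-Lipschitz gradient, $\inf f=0$, $f(x_0)\le\Delta$, and
$\|x\|\le\|x_0\|+C_1\sqrt{\Delta/L}$ whenever $f(x)\le2\Delta$.
\end{theorem}

\begin{proof}
We may assume $T\ge1$.
Put $\epsilon'=(\epsilon^2-L^2r^2)^{1/2}$ and $\tau=2L_0\epsilon'/L$.
With $\varphi$ from Lemma~\ref{lem:cdhs}, define
\[
f(w,y)=\tfrac12L\|w-m\|^2+h(y),\qquad
h(y)=\frac{L\tau^2}{L_0}\big(\varphi(y/\tau)-\inf\varphi\big).
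\]
Then $\nabla f$ is $L$-Lipschitz and $\inf f=0$.
Since $12TL\tau^2/L_0=48L_0T\epsilon'^2/L\le\Delta/2$, \eqref{eq:growth} gives
\[
h(0)\le\frac\Delta2,\qquad h(y)\ge\frac{L\|y\|^2}{10L_0}-\frac\Delta2 .
\]
Hence $f(x_0)\le\frac12Lr^2+\frac12\Delta\le\Delta$.
If $f(w,y)\le2\Delta$, then $\|w-w_0\|\le r+2\sqrt{\Delta/L}\le3\sqrt{\Delta/L}$ and $\|y\|\le5\sqrt{L_0\Delta/L}$.
This proves the bound on the level set.

The number $\inf\varphi$ does not depend on the rotation, so each evaluation of $f$ can be simulated by one evaluation of $\varphi$.
Count the output $(w,y)$ as one more evaluation point.
By Lemma~\ref{lem:cdhs}, with probability at least $1/2$ we have $\|\nabla h(y)\|=2\epsilon'\|\nabla\varphi(y/\tau)\|>\epsilon'$.
In that event,~\eqref{eq:hole} gives
\[
\|\nabla f(w,y)\|^2=L^2\|w-m\|^2+\|\nabla h(y)\|^2>L^2r^2+\epsilon'^2=\epsilon^2 .
\]
The probability of failure is therefore at least $1/2$ for some fixed rotation.
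\end{proof}

\subsection{Worst-Case Complexity}

Given positive $L$, $\Delta$ and $R$, consider all problems $(f,x_0)$, in all dimensions, such that $x_0\in\F^n$, $\nabla f$ is $L$-Lipschitz, $\inf f=0$, $f(x_0)\le\Delta$, and $\|x\|\le R$ whenever $f(x)\le2f(x_0)$.
Let $\mathcal N(\epsilon)$ be the least $N$ such that some method with at most $N$ evaluations succeeds with probability at least $2/3$ on each of them.

\begin{corollary}\label{cor:sharp}
There is an absolute constant $C$ with the following property.
Let $\epsilon_0=LuR$ and $\theta=\sqrt{\Delta/(LR^2)}$, and suppose that $u\le\min\{\theta,1/C\}$.
\begin{enumerate}
\item[(i)] If $\epsilon<(1-4u)\epsilon_0$, then $\mathcal N(\epsilon)=\infty$.
This remains true for convex problems with a minimizer in $\F^n$.
\item[(ii)] If $\epsilon\ge(1+Cu)\epsilon_0$, then $\mathcal N(\epsilon)<\infty$.
\item[(iii)] If $\theta\le1/C$, $\epsilon\ge(1+C\theta)\epsilon_0$ and $\epsilon^2-\epsilon_0^2\le L\Delta/C$, then, with absolute constants,
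\[
\mathcal N(\epsilon)=\Theta\!\left(\frac{L\Delta}{\epsilon^2-(LuR)^2}\right).
\]
\end{enumerate}
The upper bounds are attained by Algorithm~\ref{alg:main}, with the single format $\F$ and correctly rounded evaluations.
\end{corollary}

\begin{proof}
\emph{Upper bounds.}
For correctly rounded evaluations, $\omega_f=u|\widehat f|$ and $\nu=2u\nrm_P(\widehat g)$ are valid error bounds.
Assumptions~\ref{as:f} and~\ref{as:g} then hold with $\flow=\omega=0$ and $\kappa_g=2u$.
Take $\kappa=17u$, take $\sigma_0\in[L,2L)$, and round $\epsilon$ down to $\tilde\epsilon\in\F$, so that $\tilde\epsilon\ge(1-2u)\epsilon$.
We have $B=U\le(1+u)^2f(x_0)\le2f(x_0)$ and $\epsilon_*=(1+O(u))\epsilon_0$.
If $C$ is large enough, $\epsilon\ge(1+Cu)\epsilon_0$ implies $\tilde\epsilon-\epsilon_*\ge\frac12(\epsilon-\epsilon_0)$.
Theorem~\ref{th:main} and $J\le1+\sigma_{\max}/\sigma_0$ then bound the number of iterations, and hence of evaluations, by
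\[
O\!\left(\frac{\epsilon}{\epsilon-\epsilon_0}+\frac{L\Delta}{\epsilon(\epsilon-\epsilon_0)}\right)
=O\!\left(\frac{\epsilon^2+L\Delta}{\epsilon^2-\epsilon_0^2}\right).
\]
This proves~(ii).
In case~(iii), $u\le\theta$ gives $\epsilon_0^2\le L\Delta$, so that $\epsilon^2\le2L\Delta$ and the upper bound follows.

\emph{Lower bounds.}
For $\varrho>0$, take $q=\lfloor\varrho^2/a^2\rfloor$ in~\eqref{eq:cell} and let $a\to0$ through powers of two.
Then $q\to\infty$, $\|w_0\|\le\varrho$ and $\|w_0\|\to\varrho$.
If $\varrho\le R$, we also have $Lr^2\le Lu^2R^2\le\Delta$.

For~(i), let $\varrho=R/(1+4u)$, and fix $\beta\in(0,1)$ with $\epsilon<(1-\beta)Lu\varrho$.
For all small $a$, Theorem~\ref{th:below}(b) applies and its problems belong to the class.
For any fixed $N$, its bound on the probability of success tends to zero as $a\to0$.

For~(iii), let $C\ge2C_1$ and $\varrho=(1-C_1\theta)R=R-C_1\sqrt{\Delta/L}>0$.
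The problems of Theorem~\ref{th:above} then belong to the class.
Moreover,
\[
\epsilon_0^2-(Lu\varrho)^2\le2C_1\theta\epsilon_0^2<2C\theta\epsilon_0^2\le\epsilon^2-\epsilon_0^2 .
\]
For small $a$, we therefore have $\epsilon^2-L^2r^2\le2(\epsilon^2-\epsilon_0^2)$, and
\[
\mathcal N(\epsilon)\ge\left\lfloor\frac{L\Delta}{2C_1(\epsilon^2-\epsilon_0^2)}\right\rfloor
\ge\frac{L\Delta}{4C_1(\epsilon^2-\epsilon_0^2)},
\]
because the argument of the floor is at least $C/(2C_1)\ge1$.
\end{proof}

\end{document}
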